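# Sharp Limits on Information Aggregation by Calibration and Combination of Predictive Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A calibrated linear pool can turn many weak forecasts of a binary event into an almost perfect one. We show that this fails for predictive distributions, and we determine by how much. The forecasts are assumed to be reliable at every threshold. Their number and dependence are arbitrary, and the calibration functions and pooling weights may be chosen with knowledge of the joint law. Suppose that, on the scale of climatological ranks, every forecast has CRPS skill at most $s$. Then a draw from any beta mixture combination has mean absolute error at least $\{1-(4s)^{1/3}\}/4$, and this is sharp for every $s\le 1/4$. For every threshold-weighted CRPS we find the critical skill below which no crowd can be calibrated to near perfection. It is zero only for a single binary event. As $s\to0$, the best attainable skill on the rank scale is asymptotic to $2s$ for the beta transformed linear pool and has order $s^{2/3}$ for a fixed number $K\ge2$ of beta components. For infinite mixtures it is asymptotic to $\frac43(15s/16)^{2/5}$ with common weights and to $(4s)^{1/3}$ with component-specific weights. In contrast, the linear pool of conditionally i.i.d. ideal forecasts is asymptotically sufficient for all their information.

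## 1 Introduction

Forecasts are combined because different forecasters know different things. The oldest method is the linear pool (Stone, 1961), which is typically underconfident even when its members are calibrated. Ranjan and Gneiting (2010) corrected this for binary events by a beta transformation, and Gneiting and Ranjan (2013) carried the correction over to predictive distributions. Bassetti, Casarin and Ravazzolo (2018) replaced the beta transformation by finite and infinite beta mixtures, gave each component its own pooling weights, and proved posterior consistency. Time-varying calibration maps are studied by Wu and Griffin (2026).

The aim of these methods is to maximize sharpness subject to calibration (Gneiting, Balabdaoui and Raftery, 2007). The available theory says little about sharpness. The consistency theorems of Bassetti et al. (2018) treat forecasts that are constant over time, or a Markov transition density that is already a beta mixture. They leave open how much of the forecasters' joint information a calibrated pool can recover.

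For a binary event it can recover everything. The average of many conditionally i.i.d. reliable forecasts with positive skill settles above the base rate if the event occurs and below it otherwise. A steep calibration function then gives an almost perfect forecast. This is a form of Condorcet's jury theorem, and it is one reason for extremizing average probabilities (Baron et al., 2014). One might expect a nonparametric calibration function to do the same for distributions.

In this paper we show that it cannot. The accuracy of a calibrated pool of reliable forecasts is limited by the skill of its individual members, whatever their number. We obtain the exact limit for absolute error on the rank scale, and the exact critical skill for near perfection under every threshold-weighted continuous ranked probability score (CRPS). We also find that the successive models in this literature amplify a small skill $s$ with four different exponents: $1$, $2/3$, $2/5$ and $1/3$. Each extension made by Bassetti et al. (2018) therefore improves the order of what is attainable, but none restores the jury theorem.

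The closest earlier results are of two kinds. The first shows that averages and other measures of central tendency use information inefficiently (Dawid, DeGroot and Mortera, 1995; Satopää, 2017), in particular because they overweight shared information (Kim, Lim and Shaw, 2001; Palley and Soll, 2019). The second concerns an aggregator who does not know the joint law of the forecasts and the outcome (Prelec, Seung and McCoy, 2017; Arieli, Babichenko and Smorodinsky, 2018). Our bounds hold after optimal recalibration, with the joint law known, and without a parametric signal model. We know of no earlier bound of this type.

Section 2 defines the models and the skill score. Section 3 gives the exact bounds, and Section 4 compares the models for weak forecasters. Section 5 shows that the linear pool can contain the information that calibration fails to extract. Section 6 is a discussion. The proofs are in the Supplementary Materials.

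## 2 Calibration and combination of reliable forecasts

Let the outcome $Y$ take values in an interval on which its cumulative distribution function (cdf) $F_0$, the *climatology*, is continuous and strictly increasing. A forecast is a random cdf on the same probability space as $Y$. It is *reliable*, or threshold calibrated (see Gneiting and Resin, 2023), if
$$P(Y\le y\mid F(y))=F(y)\quad\text{for every }y .$$
It is *ideal* if $F(y)=P(Y\le y\mid X)$ for some signal $X$. Ideal forecasts are reliable.

For a measure $\mu$ on the thresholds with $0<\int F_0(1-F_0)\,d\mu<\infty$, the *skill* of $F$ under the threshold-weighted CRPS (Gneiting and Ranjan, 2011) is
$$S(F)=1-\frac{E\int (F(y)-\mathbb 1\{Y\le y\})^2\,\mu(dy)}{\int F_0(1-F_0)\,d\mu}.$$
The climatology has skill $0$ and a perfect forecast has skill $1$. Lebesgue measure gives the ordinary CRPS, and a discrete $\mu$ gives the ranked probability score for ordered categories.

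Replacing $Y$ by $F_0(Y)$, and transporting and rescaling $\mu$, we may assume that $Y$ is uniform on $(0,1)$ and that $\mu$ is a measure on $(0,1)$ with $\int y(1-y)\,\mu(dy)=1$. We do so except in the examples. The choice $\mu(dy)=6\,dy$ is called the *rank scale*. On this scale the skill of an ideal forecast is the dependence coefficient of Dette, Siburg and Stoimenov (2013) and Chatterjee (2021).

Given forecasts $F_1,\dots,F_M$ and weights $\omega$ in the simplex $\Delta_M$, write $H(y|\omega)=\sum_m\omega_mF_m(y)$. Let $B_{\alpha,\beta}$ be the beta cdf. The beta mixture combination with mixing measure $G$ is
$$F(y)=\int B_{\alpha,\beta}\big(H(y|\omega)\big)\,G(d\alpha,d\beta,d\omega). \tag{1}$$
We distinguish four classes:

- $\mathrm{LP}$ consists of the linear pools.
- $\mathrm{BM}_K$ allows $G$ at most $K$ atoms, so $\mathrm{BM}_1$ is the beta transformed linear pool.
- $\mathrm{BM}^c_\infty$ allows any $G$ under which $\omega$ is constant.
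- $\mathrm{BM}_\infty$ allows any $G$.

Since a cdf is a mixture of unit steps, (1) is a special case of
$$F(y)=\int \mathbb 1\{H(y|\omega)\ge\tau\}\,\Gamma(d\omega,d\tau), \tag{2}$$
where $\Gamma$ is a probability measure on $\Delta_M\times(0,1)$.

The measures $G$ and $\Gamma$ are nonrandom, but they may depend in any way on the joint law of $(Y,F_1,\dots,F_M)$. A posterior predictive distribution has the form (1), with $G$ the posterior mean of the mixing measure. Our bounds for $\mathrm{BM}_\infty$ therefore cover every prior and any amount of independent training data. They also apply conditionally on the past of a time series, provided that the forecasts are conditionally reliable and $\Gamma$ is determined by the past. Climatology and skill then refer to the conditional law.

## 3 Exact bounds

### 3.1 Absolute error

Let $\hat Y$ be a random draw from the combined forecast $F$, so that $E|\hat Y-Y|$ is the expected Wasserstein distance from $F$ to the outcome. For comparison, the climatological median has mean absolute error $1/4$.

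**Theorem 3.1.** *Let $F_1,\dots,F_M$ be reliable, each with skill at most $s\in(0,1]$ on the rank scale. Every combination (2) satisfies*
$$E|\hat Y-Y|\ \ge\ \tfrac14\big(1-(4s)^{1/3}\big)_+ .$$
*For every $s$, the right side is the infimum over $M$, the joint law and $\Gamma$. The infimum is unchanged under restriction to $\mathrm{BM}_1$, equal weights, and ideal forecasts that are i.i.d. given $Y$.*

For instance, no crowd with individual skill $0.01$ can remove more than 35% of the error of the climatological median. Taking $\Gamma$ to be a point mass shows that the bound holds for every quantile of a linear pool. It therefore holds for the median of any forecast in $\mathrm{BM}^c_\infty$.

### 3.2 The critical skill

For a general threshold measure define
$$\kappa(y,\tau)=y(\tau-y)_++(1-y)(y-\tau)_+,\qquad s^*(\mu)=\min_{0\le\tau\le1}\int\kappa(y,\tau)\,\mu(dy).$$

**Theorem 3.2.**

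*(i) If $s<s^*(\mu)$, there is $c=c(s,\mu)>0$ such that $S(F)\le1-c$ for every $M$, all reliable forecasts of skill at most $s$, and every combination (2).*

*(ii) If $s>s^*(\mu)$, there is a sequence of ideal forecasts of skill at most $s$, i.i.d. given $Y$, for which suitable beta transformed equal-weight pools have skill tending to $1$.*

*(iii) $s^*(\mu)=0$ if and only if $\mu$ is concentrated at one point.*

**Example 3.1 (Critical values).** The function $\tau\mapsto\int\kappa\,d\mu$ is convex, so for symmetric $\mu$ it is smallest at $\tau=1/2$. The rank scale gives $s^*=1/4$, and so does the ranked probability score for three equiprobable categories. For the ordinary CRPS and a normal climatology with standardized cdf $\Phi$,
$$s^*=\frac{2\int_{-\infty}^0\Phi(\tfrac12-\Phi)\,dy}{\int\Phi(1-\Phi)\,dy}=1-\frac1{\sqrt2}.$$

Even above the critical skill, a uniform bound on the densities of ideal forecasts excludes near perfection.

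**Proposition 3.3.** *If the forecasts are ideal and have densities bounded by $L$ on the rank scale, then every combination (2) satisfies $E|\hat Y-Y|\ge1/(6L^2)$.*

These results are proved in Section S2.1.

## 4 Finite and infinite beta mixtures with weak forecasters

For a class $\mathcal M$, let $\Psi_{\mathcal M}(s)$ be the supremum of $S(F)$ on the rank scale. The supremum is over all $M$, all joint laws under which the forecasts are reliable with skill at most $s$, and all $F\in\mathcal M$.

**Theorem 4.1.** *For $0<s\le1$ we have $\Psi_{\mathrm{LP}}(s)=2s-s^2$. As $s\to0$:*

*(i) $\Psi_{\mathrm{BM}_1}(s)\sim2s$;*

*(ii) $\Psi_{\mathrm{BM}_K}(s)\asymp s^{2/3}$ for every fixed $K\ge2$, with constants depending on $K$;*

*(iii) $\Psi_{\mathrm{BM}^c_\infty}(s)\sim\frac43\,(15s/16)^{2/5}$;*

*(iv) $\Psi_{\mathrm{BM}_\infty}(s)\sim(4s)^{1/3}$.*

*The same statements hold under restriction to ideal forecasts that are independent given $Y$.*

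The proof is in Section S2.2. The exponents arise as follows. Moving one quantile of the pool toward the outcome by an average distance $a$ requires individual skill of order $a^3$. With component-specific weights, each quantile can be assigned to its own group of forecasters, so the gain has order $s^{1/3}$. With common weights, the quantiles share one budget. A calibration function with steps of size $\ell$ then gains about $(s\ell)^{1/3}$ and loses about $\ell^2$ through rounding, and balancing these gives $s^{2/5}$. A finite mixture can insert only a few steps. A step of weight $\ell$ gains about $\ell s^{1/3}$ and costs about $\ell^2$, which gives $s^{2/3}$.

These values describe the most favourable crowds. A particular crowd may gain much less.

**Example 4.1 (Normal signals).** Let $Y\sim\mathcal N(0,1)$ and $X_m=Y+e_m$, with independent errors $e_m\sim\mathcal N(0,(1-\rho)/\rho)$. The ideal forecast $\mathcal N(\rho X_m,1-\rho)$ has skill $s=1-\sqrt{1-\rho}$ under the ordinary CRPS.

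Every combination (2) has the form $F(y)=\tilde F(y-\rho Y)$, where $\tilde F$ depends only on the errors. Its score is that of the forecast $\tilde F$ for the independent outcome $(1-\rho)Y$. Since the CRPS is proper, $S(F)\le\rho=2s-s^2$ for every $M$. Yet the mean of the equal-weight pool, divided by $\rho$, converges to $Y$. This is the shared-information effect mentioned in the introduction.

## 5 Information in the linear pool

In Example 4.1 the limiting pool determines the outcome. The next result shows that the pool retains all the information of any conditionally i.i.d. crowd. For finitely many states, the fact that the mean belief of such a crowd identifies the state is used by Chen, Mueller-Frank and Pai (2021).

**Theorem 5.1.** *Let $X_1,X_2,\dots$ take values in a standard Borel space and be i.i.d. given $Y$. Let $H_M$ be the equal-weight pool of the ideal forecasts based on $X_1,\dots,X_M$, respectively. For every $y$,*
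$$P(Y\le y\mid H_M)\to P(Y\le y\mid X_1,X_2,\dots)\quad\text{in }L^2,$$
*where the conditioning on the left is on the whole function $H_M$.*

The proof is in Section S2.3. For these crowds, the obstacle is the way in which (2) reads the pool: it applies the same function at every threshold.

This restriction is sometimes easy to remove. Suppose that $h(\theta,y)=E[F_1(y)\mid Y=\theta]$ is strictly decreasing in $\theta$. By the law of large numbers and dominated convergence,
$$\int_0^1\mathbb 1\{H_M(y)<h(y,y)\}\,dy\to Y\quad\text{in }L^1 .$$
A calibration level that depends on the threshold then recovers the outcome, however small the individual skill.

## 6 Discussion

For reliable forecasts, the attainable accuracy of calibration and combination is limited by individual skill. Infinite mixtures and component-specific weights both improve the order of this limit. More forecasters, more training data and other priors do not remove it. Section 5 suggests that a further improvement should come from calibration functions that depend on the climatological level of the threshold.

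The bounds concern mixtures of calibrated linear pools of reliable forecasts. They do not cover nonlinear pools, unreliable inputs or the logarithmic score. The curve for absolute error is exact at every skill. For the CRPS, we have not determined the calibrated curves at intermediate skill or the sharp constants for finite $K\ge2$.

# Supplementary Materials

## S1 Auxiliary results

Write $I_y=\mathbb 1\{Y\le y\}$ and $q(y)=y(1-y)$. Let $\mathrm{id}$ be the identity function and $\|\cdot\|$ the norm of $L^2(0,1)$. For fixed weights put $H=H(\cdot|\omega)$ and $v(y)=\sum_m\omega_m\operatorname{Var}F_m(y)$. Reliability gives
$$EH(y)=y,\qquad \operatorname{Var}H(y)\le v(y)=\operatorname{Cov}(H(y),I_y)\le q(y),\qquad \int v\,d\mu=\sum_m\omega_mS(F_m). \tag{S1}$$
On the rank scale, every forecast satisfies
$$S(F)=12\int_0^1\operatorname{Cov}(F(y),I_y)\,dy-6\,E\|F-\mathrm{id}\|^2. \tag{S2}$$

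The first lemma is a version of Cantelli's inequality that keeps track of the outcome. Replacing an indicator by each forecaster's own probability is a standard device for coherent opinions; compare Dubins and Pitman (1980).

**Lemma S1.** *For $\tau\in(0,1)$ and $y\ne\tau$ let $\phi_\tau(y)=v(y)/\{v(y)+(y-\tau)^2\}$.*

*(a) For every real $z$, $\ E\big[I_y\,(H(y)-z)^2/H(y)\big]\le v(y)+(y-z)^2$, where the integrand is $0$ on $\{I_y=0\}$.*

*(b) If $y<\tau$, then $P(Y\le y,\,H(y)\ge\tau)\le\tau\phi_\tau(y)$. If $y>\tau$, then $P(Y>y,\,H(y)\le\tau)\le(1-\tau)\phi_\tau(y)$.*

*(c) If an interval $A$ lies on one side of $\tau$, then $\int_A\phi_\tau\,dy\le\frac12(6\int_Av\,dy)^{1/3}$. For any interval $A$, $\ \int_A\phi_\tau\,dy\le(3\int_Av\,dy)^{1/3}$.*

*Proof.* (a) On $\{I_y=1\}$, every $F_m(y)$ is almost surely positive. The function $h\mapsto(h-z)^2/h$ is convex on $(0,\infty)$, so the left side is at most
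$$\sum_m\omega_mE\Big[I_y\frac{(F_m(y)-z)^2}{F_m(y)}\Big]\le\sum_m\omega_mE(F_m(y)-z)^2=v(y)+(y-z)^2 .$$
The displayed inequality follows by conditioning on $F_m(y)$.

(b) Let $x=\tau-y>0$ and $z=y-v/x$. If $z<0$, then $\tau\phi_\tau>y$ and the claim is trivial. Otherwise $(h-z)^2/h\ge(\tau-z)^2/\tau$ for $h\ge\tau$. Part (a) then bounds the probability by
$$\tau\,\frac{v+v^2/x^2}{(x+v/x)^2}=\tau\phi_\tau(y).$$
For $y>\tau$, apply the same argument to $1-F_m(y)$ and $1-I_y$.

(c) For $a>0$ and $x=|y-\tau|$ we claim that
$$\phi_\tau\le v/a^2+(1-x/a)_+^2 .$$
For $x\ge a$ this follows from $\phi_\tau\le v/x^2$. For $x<a$ it is equivalent to $x^2/(v+x^2)+(v+x^2)/a^2\ge2x/a$. Integration on one side of $\tau$ gives $\int_A\phi_\tau\le a^{-2}\int_Av+a/3$. The infimum over $a$ is the first bound. The second follows by concavity of the cube root. ∎

**Lemma S2.** *If $C$ is the cdf of a law on $[0,1]$, then $\|C-\mathrm{id}\|=\|C^{-1}-\mathrm{id}\|$ and $\sup|C-\mathrm{id}|^3\le3\|C-\mathrm{id}\|^2$.*

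*Proof.* Both squared norms equal the integral of $2|y-u|$ over the points $(y,u)$ between the diagonal and the completed graph of $C$. If $C(y_0)-y_0=a>0$, then $C(y)-y\ge a-(y-y_0)$ on $[y_0,y_0+a]\subset[0,1]$. Hence $\|C-\mathrm{id}\|^2\ge a^3/3$. Negative deviations are symmetric. ∎

The extremal crowds come from one construction. Fix a partition $0=t_0<\dots<t_n=1$ with $n\ge2$, and let $\varepsilon>0$ be smaller than every cell length. Let $V$ be the relative position of $Y$ within its cell. It is uniform on $(0,1)$ and independent of the cell. Each forecaster, independently, sees $Y$ with probability $\varepsilon$ and otherwise sees only $V$. The forecaster knows which case has occurred and reports the ideal forecast. We call this a *partition crowd*. Its forecasts are i.i.d. given $Y$.

Put $T_j=t_{j-1}+V(t_j-t_{j-1})$. For an interior partition point $\tau=t_j$, let $Q_\tau$ be the median of $T_j$, $Y$ and $T_{j+1}$.

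**Lemma S3.**

*(a) Each forecaster has skill $\varepsilon+(1-\varepsilon)\sigma$, where*
$$\sigma=\sum_j\int_{t_{j-1}}^{t_j}(y-t_{j-1})(t_j-y)\,\mu(dy).$$
*On the rank scale, $\sigma=\sum_j(t_j-t_{j-1})^3$.*

*(b) Let $H_M$ be the equal-weight pool. As $M\to\infty$ and then $\nu\to\infty$,*
$$\int E\big|B_{\nu\tau,\nu(1-\tau)}(H_M(y))-\mathbb 1\{Q_\tau\le y\}\big|\,\mu(dy)\to0 .$$

*(c) If both cells adjacent to $\tau$ have length $a$, then $|Q_\tau-\tau|\le a$ and*
$$\int_0^1\operatorname{Cov}(\mathbb 1\{Q_\tau\le y\},I_y)\,dy\ge a\,q(\tau).$$
*If also $\tau=1/2$, then $E|Q_\tau-Y|=1/4-a/2$.*

*Proof.* (a) The forecast $F^V$ based on $V$ puts mass $t_j-t_{j-1}$ at $T_j$. For $y$ in the $j$th cell, $F^V(y)$ takes the values $t_{j-1}$ and $t_j$ and has mean $y$. Its variance is therefore $(y-t_{j-1})(t_j-y)$.

(b) Almost surely $H_M(y)\to H_\infty(y)=(1-\varepsilon)F^V(y)+\varepsilon I_y$. There are three ranges of $y$:

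- Below $T_j$, we have $H_\infty\le t_{j-1}+\varepsilon<\tau$.
- On $[T_j,T_{j+1})$, we have $H_\infty=\tau+\varepsilon(I_y-\tau)$.
- From $T_{j+1}$ onward, we have $H_\infty\ge t_{j+1}-\varepsilon>\tau$.

Thus $H_\infty(y)<\tau$ for $y<Q_\tau$, and $H_\infty(y)>\tau$ for $y\ge Q_\tau$. The beta laws converge to the point mass at $\tau$, so the integrand tends to zero for each $y$.

For large $\nu$, Markov's inequality applied to the reciprocal of a beta variable gives $B(h)\le2h/\tau$ and $1-B(h)\le2(1-h)/(1-\tau)$. Since $EH_M(y)=y$, the integrand is bounded by a constant multiple of $q(y)$. Dominated convergence applies.

(c) The first assertion is immediate. For $y<\tau$, the event $\{Q_\tau\le y\}$ equals $\{T_j\le y,\,Y\le y\}$ and has probability $\tau(1-|y-\tau|/a)_+$. The covariance is this probability multiplied by $1-y\ge1-\tau$. The probability that $\mathbb 1\{Q_\tau\le y\}\ne I_y$ is $y$ minus this probability. The case $y>\tau$ is symmetric, and integration gives both claims. ∎

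The atoms in these forecasts are inessential. Replace $V$ by $\lfloor2^NV\rfloor$, and let an informed forecaster see this number and the cell of $Y$. The forecasts then have densities and no greater skill. By martingale convergence, the scores of any fixed formula in $\mathrm{BM}_K$ used below converge to the original scores as $N\to\infty$.

## S2 Proofs

### S2.1 Proofs of the results of Section 3

For a combination (2),
$$E|F(y)-I_y|=\int\big[P(Y\le y,\,H(y|\omega)<\tau)+P(Y>y,\,H(y|\omega)\ge\tau)\big]\,d\Gamma, \tag{S3}$$
and $E|\hat Y-Y|$ is the integral of (S3) over $y\in(0,1)$.

*Proof of Theorem 3.1.* It suffices to treat a fixed pair $(\omega,\tau)$. Put $a^3=6\int_0^\tau v\,dy$ and $b^3=6\int_\tau^1v\,dy$, so that $a^3+b^3\le s$. In (S3), keep the first probability for $y<\tau$ and the second for $y>\tau$. Lemma S1 gives
$$E|\hat Y-Y|\ge\frac{\tau^2-\tau a}2+\frac{(1-\tau)^2-(1-\tau)b}2\ge\frac{1-p-r}4,$$
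where $p=a+b$ and $r=(a-b)^2/4$. The last step minimizes a quadratic in $\tau$. Since $p\le2$ and $r\le\min(p,1/4)$,
$$(p+r)^3\le p^3+12pr=4(a^3+b^3)\le4s .$$
This proves the inequality.

For sharpness, take $a>0$ with $2a^3<\min(s,1/4)$. Use a partition crowd with cells $[\frac12-a,\frac12]$ and $[\frac12,\frac12+a]$. If the other cells and $\varepsilon$ are small enough, the skill is below $s$. By Lemma S3, the error of a beta transformed equal-weight pool approaches $(1-2a)/4$. Finally, let $2a^3$ increase to $\min(s,1/4)$. ∎

*Proof of Theorem 3.2.* (i) Fix $(\omega,\tau)$. For $y<\tau$, (S1) gives
$$v(y)=E[H(y)I_y]-y^2\ge y(\tau-y)-\tau P(Y\le y,\,H(y)<\tau).$$
There is a symmetric inequality for $y>\tau$. The integrand in (S3) is therefore at least $\kappa(y,\tau)-v(y)$.

Choose a compact interval $A\subset(0,1)$ with $\int_{A^c}q\,d\mu\le(s^*-s)/2$. Since $\kappa(y,\tau)\le q(y)$, we obtain $\int_AE|F(y)-I_y|\,d\mu\ge(s^*-s)/2$. As $\mu(A)<\infty$, the Cauchy–Schwarz inequality gives
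$$1-S(F)\ge\frac{(s^*-s)^2}{4\mu(A)} .$$

(ii) The function $\tau\mapsto\int\kappa(y,\tau)\,d\mu$ is continuous by dominated convergence, so it is below $s$ at some $\tau\in(0,1)$. Take the partition crowd with cells $[0,\tau]$ and $[\tau,1]$. Here $\sigma=\int\kappa(y,\tau)\,d\mu$, so the skill is below $s$ for small $\varepsilon$. Since $Y\in\{T_1,T_2\}$, we have $Q_\tau=Y$. Lemma S3(b) completes the argument.

(iii) The minimum is attained, and for $y\in(0,1)$ we have $\kappa(y,\tau)=0$ exactly when $y=\tau$. ∎

*Proof of Proposition 3.3.* Given the $m$th signal, $F_m(Y)$ is uniform. Hence
$$\operatorname{Cov}(F_m(Y),Y)=\tfrac12E\int_0^1F_m(1-F_m)\,dy\ge\frac1{2L}\int_0^1u(1-u)\,du=\frac1{12L}.$$
Fix $(\omega,\tau)$ and let $Q$ be the $\tau$-quantile of $H$. The function $H$ is $L$-Lipschitz and $H(Q)=\tau$. Therefore
$$\frac1{12L}\le E\big[(H(Y)-\tau)(Y-\tfrac12)\big]\le\frac L2\,E|Y-Q| .$$
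Integrate with respect to $\Gamma$. ∎

### S2.2 Proofs of the results of Section 4

We work on the rank scale and put $\delta=(s/2)^{1/3}$. Lemma S1(c) gives $\int_0^1\phi_\tau\,dy\le\delta$. For a combination (2), let $C$ be the cdf of $\tau$ under $\Gamma$, and set $d=\|C-\mathrm{id}\|$. The letter $c$ denotes constants that may change from line to line.

**Lemma S4.** *Let $J=\int q(\tau)\int_0^1\phi_\tau(y)\,dy\,\Gamma(d\omega,d\tau)$. Then*
$$S(F)\le12J-6d^2+16\delta^2+12\delta(3d^2)^{1/3}.$$
*In particular, $S(F)\ge0$ implies $d^2\le c\delta$.*

*Proof.* At each $y$ we have $(F-I_y)^2\ge(C-I_y)^2-2(I_y-C)(F-C)$, and $E(C-I_y)^2=q(y)+(C(y)-y)^2$. Also
$$F(y)-C(y)\le\int_{\tau>y}\mathbb 1\{H(y)\ge\tau\}\,d\Gamma,\qquad C(y)-F(y)\le\int_{\tau\le y}\mathbb 1\{H(y)<\tau\}\,d\Gamma .$$
At every continuity point of $C$, Lemma S1(b) therefore gives
$$E[(I_y-C)(F-C)]\le(1-C(y))\int_{\tau>y}\tau\phi_\tau\,d\Gamma+C(y)\int_{\tau<y}(1-\tau)\phi_\tau\,d\Gamma .$$
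Both $(1-C(y))\tau$ and $C(y)(1-\tau)$ are at most $q(\tau)+|y-\tau|+|C(y)-y|$. The last term is at most $(3d^2)^{1/3}$ by Lemma S2. Splitting at $|y-\tau|=\delta$ gives
$$\int|y-\tau|\,\phi_\tau\,dy\le\delta^2+\frac s{6\delta}=\frac43\delta^2 .$$
Integration over $y$ proves the inequality. The last assertion follows from $J\le\delta/4$ and $d\le1$. ∎

The next two lemmas are needed only for finite $K$.

**Lemma S5.** *Let $R$ be continuous on $[0,1]$ and twice differentiable on $(0,1)$, with $|R'|\le Aq^{-1/2}$ and $|R''|\le Aq^{-3/2}$. For an absolute constant $c$,*
$$\int_0^1|\operatorname{Cov}(R(H(y)),I_y)|\,dy\le cAs^{3/4},\qquad\|ER(H)-R\|\le cAs^{1/3}.$$
*If $R$ is instead an arbitrary beta cdf, the two left sides are at most $\delta$ and $\sqrt\delta$.*

*Proof.* Take $A=1$ and, by symmetry, $y\le1/2$. Let $\rho(h)=R(h)-R(y)-R'(y)(h-y)$. Integration of $R'$ gives $|R(h)-R(y)|\le c|h-y|^{1/2}$. We also have
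$$|R(h)-R(y)|\le\frac{c|h-y|}{\sqrt y},\qquad|\rho(h)|\le\frac c{\sqrt y}\,\frac{(h-y)^2}{\max(h,y)} .$$
For $|h-y|\le y/2$, these follow from Taylor's theorem. Otherwise they follow from the Hölder bound just stated and $|h-y|\ge\max(h,y)/3$.

Now $\operatorname{Cov}(R(H),I_y)=R'(y)v+E[\rho(H)I_y]-yE\rho(H)$. By (S1) and Lemma S1(a) with $z=y$, each term is at most $cv/\sqrt y$ in absolute value. Using $v\le y$ for $y\le\sqrt s$, and $\int v\,dy\le s/6$ elsewhere, gives the first bound.

Since $E|H(y)-y|\le2y$, we also have $|ER(H(y))-R(y)|^2\le c\min(y,v/y)$. Splitting at $y=s^{1/3}$ gives the second bound.

For the last assertion, the ordinary Cantelli inequality shows that $\mathbb 1\{H(y)\ge\tau\}$ and $\mathbb 1\{y\ge\tau\}$ differ with probability at most $\phi_\tau(y)$. Averaging over $\tau$ gives $\int E|R(H(y))-R(y)|\,dy\le\delta$, which implies both bounds. ∎

Consider a sequence $C_n=\sum_{k=1}^Kw_{kn}B_{\theta_{kn}}$ of beta mixtures. Along a subsequence, each component is of one of two types:

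- It is *regular* if $\theta_{kn}$ converges to a point of $(1/2,\infty)^2$.
- It is *singular* if its law converges weakly to a law on $[0,1]$ without a square-integrable density.

Indeed, a finite positive limit with $\min(\alpha,\beta)\le1/2$ is singular. If $\alpha+\beta\to\infty$ or $\min(\alpha,\beta)\to0$, every weak limit is purely atomic.

**Lemma S6.** *If every component is regular or singular, the total weight $W_n$ of the singular components is $O(\|C_n-\mathrm{id}\|)$.*

*Proof.* Suppose that $\|C_n-\mathrm{id}\|/W_n\to0$ along a subsequence, and put
$$R_n=W_n^{-1}\Big(\mathrm{id}-\sum_{k\ \mathrm{regular}}w_{kn}B_{\theta_{kn}}\Big).$$
Along a further subsequence, $R_n$ converges in $L^2$ to the cdf $C_*$ of a mixture of the singular limits. This mixture has no square-integrable density. Note that $R_n(0)=0$ and $R_n(1)=1$. It suffices to show that $r_n=R_n'$ is bounded in $L^2$, since a weak limit would then be a square-integrable density of $C_*$.

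Each $r_n$ is a linear combination of a fixed number $N$ of beta densities $b_\theta$, including the uniform density. Their parameters form a vector $\vartheta_n$ converging to some $\vartheta\in(1/2,\infty)^{2N}$. For $f\in L^2$, the map $\theta\mapsto\langle f,b_\theta\rangle$ is real analytic on $(1/2,\infty)^2$.

Let $\mathcal O$ be the ring of real analytic germs at $\vartheta$. It is Noetherian by Rückert's basis theorem (Ruiz, 1993). The submodule of $\mathcal O^N$ generated by the vectors $(\langle f,b_{\theta_k}\rangle)_{k\le N}$, for $f\in L^2$, is thus generated by those of finitely many functions $f_1,\dots,f_p$. For every $f$ there are consequently germs $g_i$ such that
$$\langle f,r_n\rangle=\sum_{i=1}^pg_i(\vartheta_n)\langle f_i,r_n\rangle\quad\text{for all large }n .$$

Put $a_n=1+\max_i|\langle f_i,r_n\rangle|$. The sequence $r_n/a_n$ is weakly bounded, hence bounded. If $a_n\to\infty$ along a subsequence, a weak limit $r$ of $r_n/a_n$ satisfies $\max_i|\langle f_i,r\rangle|=1$. But the primitive of $r$ is the limit of $R_n/a_n$, which is zero. This is impossible, so $a_n$ and $\|r_n\|$ are bounded. ∎

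*Proof of Theorem 4.1.*

*The linear pool.* Let $\bar s=\sum_m\omega_mS(F_m)\le s$. By (S1) and (S2), $S(H)=2\bar s-6E\|H-\mathrm{id}\|^2$. The Cauchy–Schwarz inequality gives $6E\|H-\mathrm{id}\|^2\ge\bar s^2$, so $S(H)\le2s-s^2$. Conversely, let each forecaster independently see $Y$ with probability $s$ and nothing otherwise. The pool converges to $y+s(I_y-y)$, whose skill is $2s-s^2$.

For the remaining upper bounds we may assume $S(F)\ge0$. By Lemma S4, $d$ then tends to zero uniformly as $s\to0$.

*Upper bound in (iv).* Integration by parts gives $J\le\delta\int q\,dC\le\delta(1/6+d)$. By Lemma S4,
$$S(F)\le2\delta+c\delta d^{2/3}-6d^2+16\delta^2\le(4s)^{1/3}+cs^{1/2}.$$

*Upper bound in (iii).* Here a single function $v$ serves all levels $\tau$. Put $h=s^{1/4}$. Let $g(\tau)$ be the integral of $v$ over $|y-\tau|\le h$, and let $m(\tau)$ be the $C$-mass of $[\tau-2h,\tau+2h]$. If $|y-\tau|\le h$, then $m(\tau)$ is at least the $C$-mass of $[y-h,y+h]$. Fubini's theorem therefore gives
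$$\int\frac{g}{m}\,dC\le\int_0^1v\,dy\le\frac s6 .$$
Use $\phi_\tau\le v/h^2$ for $|y-\tau|>h$ and Lemma S1(c) for $|y-\tau|\le h$. Hölder's inequality with exponents $3$, $6$ and $2$ yields
$$J\le\frac s{6h^2}+\int q\,(3g)^{1/3}\,dC\le\frac{\sqrt s}6+\delta\Big(\int m^2\,dC\Big)^{1/6}\Big(\int q^2\,dC\Big)^{1/2}. \tag{S4}$$
Integration by parts gives $\int q^2\,dC\le1/30+d$.

Next, $\int m^2\,dC$ is at most the probability that three independent draws from $C$ have range at most $4h$. Three such points fall in one cell of a randomly shifted grid of mesh $L=s^{9/40}$ with probability at least $1-4h/L$. For some shift, the cell masses $m_j$ therefore satisfy
$$\sum_jm_j^3\ge(1-4h/L)\int m^2\,dC .$$
Let $z(u)$ be the midpoint of the cell containing $C^{-1}(u)$. This function is constant on intervals of lengths $m_j$. By Lemma S2,
$$\Big(\frac1{12}\sum_jm_j^3\Big)^{1/2}\le\|z-\mathrm{id}\|\le d+\frac L2 .$$

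Put $r=\sqrt{12}\,d$. We have $h/L\to0$, $\delta L^{1/3}=o(s^{2/5})$ and $d^{2/3}=o(1)\,r^{1/3}$. Lemma S4 and (S4) give
$$S(F)\le(1+o(1))\frac{12}{\sqrt{30}}\,\delta r^{1/3}-\frac{r^2}2+o(s^{2/5}).$$
The maximum of $Ar^{1/3}-r^2/2$ over $r\ge0$ is $\frac52(A/3)^{6/5}$. For $A=12\delta/\sqrt{30}$ it equals $\frac43(15s/16)^{2/5}$.

*Upper bound in (ii).* Suppose that $S(F)/s^{2/3}\to\infty$ along a sequence with $s\to0$. Pass to a subsequence on which each component is regular or singular. Here $C$ is the beta mixture cdf, so Lemma S6 gives $W\le cd$.

The regular components eventually satisfy the derivative bounds of Lemma S5 with a common constant. Apply the last assertion of that lemma to the singular components. By (S2) and $E\|F-\mathrm{id}\|^2\ge\|EF-\mathrm{id}\|^2$, eventually
$$S(F)\le cs^{3/4}+12W\delta-6\big(d-W\sqrt\delta-c\delta\big)_+^2\le cs^{3/4}+cd\delta-6(d/2-c\delta)_+^2 .$$
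The right side is $O(\delta^2)=O(s^{2/3})$ uniformly in $d$, a contradiction.

*Proof of (i).* The lower bound follows from $\mathrm{LP}\subset\mathrm{BM}_1$. For the upper bound, $C=B_\theta$. Its first two moments differ from the uniform moments by at most $2d$, and they determine $\theta$ smoothly. Hence $|\theta-(1,1)|\le cd$ for small $s$.

Differentiating the beta density with respect to $\theta$ shows that $R=B_\theta-\mathrm{id}$ satisfies Lemma S5 with $A=cd$. Since $F=H+R(H)$, (S1) and (S2) give
$$S(F)\le2s+cds^{3/4}-6d^2(1-cs^{1/3})^2\le2s+cs^{3/2}.$$

*Lower bound in (ii).* Take $a=\delta/2$ and a partition crowd of skill below $s$ whose two cells adjacent to $1/2$ have length $a$. By Lemma S3(b), forecasts in $\mathrm{BM}_2$ approach $(1-\ell)H_\infty+\ell\,\mathbb 1\{Q_{1/2}\le\cdot\}$. By (S1), (S2) and Lemma S3(c), the skill of this limit is at least $3\ell a-12\ell^2-2s$. The choice $\ell=a/8$ gives $3a^2/16-2s$.

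*Lower bounds in (iii) and (iv).* Divide $[0,1]$ into intervals with lengths $\ell_i$ and midpoints $\tau_i$. Suppose that, for each $i$, some partition crowd has two cells of length $a_i$ adjacent to $\tau_i$. By Lemma S3(b), finite beta mixtures approach
$$F(y)=\sum_i\ell_i\,\mathbb 1\{Q_{\tau_i}\le y\}.$$
They have common weights if one crowd serves all $i$.

The quantile function of $F$ is within $\max_ia_i$ of that of the law with mass $\ell_i$ at $\tau_i$. The latter quantile function is at squared distance $\sum_i\ell_i^3/12$ from $\mathrm{id}$. Lemmas S2 and S3(c), together with (S2), give
$$S(F)\ge12\sum_i\ell_ia_iq(\tau_i)-6\Big[\Big(\frac1{12}\sum_i\ell_i^3\Big)^{1/2}+\max_ia_i\Big]^2. \tag{S5}$$

For (iv), fix $0<a<\delta$ and take $n$ equal intervals. Use a separate crowd for each $i$, with $a_i=\min(a,\tau_i,1-\tau_i)$. Since $2a_i^3<s$, each crowd can be given skill below $s$. Letting $n\to\infty$ and then $a\uparrow\delta$ in (S5) gives $\Psi_{\mathrm{BM}_\infty}(s)\ge2\delta-c\delta^2$.

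For (iii), we use intervals of varying length, as in high-resolution quantization (Bennett, 1948). For small $\gamma>0$, take the division points $(1+e^{-4\gamma j})^{-1}$ for integers $|j|\le\gamma^{-2}$, and put $a_i=\gamma\ell_i$. The two end intervals are exponentially small in $1/\gamma$. The others satisfy $\ell_i=4\gamma q(\tau_i)(1+O(\gamma))$ uniformly. Since $\int_0^1q^2\,dy=1/30$,
$$\sum_i\ell_i^2q(\tau_i)\sim\frac{4\gamma}{30},\qquad\sum_i\ell_i^3\sim\frac{16\gamma^2}{30},\qquad\max_ia_i=O(\gamma^2).$$

The intervals $[\tau_i-a_i,\tau_i+a_i]$ are disjoint, so one partition crowd serves all $i$. By making its other cells and $\varepsilon$ small, its skill can be made asymptotic to $2\sum_ia_i^3\sim16\gamma^5/15$. Inequality (S5) gives
$$S(F)\ge(1+o(1))\,\frac{48-8}{30}\,\gamma^2=(1+o(1))\,\frac43\gamma^2 .$$
Choose $\gamma$ with $16\gamma^5/15=(1-\eta)s$. Letting $s\to0$ and then $\eta\to0$ proves the lower bound in (iii).

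All the crowds used for the lower bounds consist of ideal forecasts that are independent given $Y$. ∎

### S2.3 Proof of the result of Section 5

*Proof of Theorem 5.1.* Let $\Lambda$ be the conditional law of $X_1$ given $Y$. The signals determine $\Lambda$ by the law of large numbers, and given $\Lambda$ they are independent of $Y$. Hence $Z=P(Y\le y\mid X_1,X_2,\dots)$ equals $P(Y\le y\mid\Lambda)$.

Let $T:L^2(\sigma(Y))\to L^2(\sigma(X_1))$ be conditional expectation given $X_1$. Its adjoint $T^*$ is conditional expectation given $Y$. For each $z$, almost surely
$$H_M(z)\to H_\infty(z)=E[F_1(z)\mid Y]=T^*TI_z .$$
The indicators $I_z$ with rational $z$ span a dense subspace of $L^2(\sigma(Y))$. Since $\ker T^*T=\ker T$, the ranges of $T^*T$ and $T^*$ have the same closure.

For bounded measurable $f$, the variable $\int f\,d\Lambda=T^*f(X_1)$ is therefore an $L^2$ limit of linear combinations of the variables $H_\infty(z)$. It follows that $\Lambda$, and hence $Z$, is measurable with respect to these variables, up to null sets.

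Thus $Z$ can be approximated in $L^2$ by a bounded continuous function of finitely many $H_\infty(z)$. The same function of the $H_M(z)$ converges to this approximation. The distance from $Z$ to $L^2(\sigma(H_M))$ therefore tends to zero. Finally, $H_M$ is a function of the signals, so $P(Y\le y\mid H_M)=E[Z\mid H_M]\to Z$ in $L^2$. ∎

## References

Arieli, I., Babichenko, Y. and Smorodinsky, R. (2018). Robust forecast aggregation. *Proceedings of the National Academy of Sciences* 115, E12135–E12143.

Baron, J., Mellers, B. A., Tetlock, P. E., Stone, E. and Ungar, L. H. (2014). Two reasons to make aggregated probability forecasts more extreme. *Decision Analysis* 11, 133–145.

Bassetti, F., Casarin, R. and Ravazzolo, F. (2018). Bayesian nonparametric calibration and combination of predictive distributions. *Journal of the American Statistical Association* 113, 675–685. arXiv:1502.07246.

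Bennett, W. R. (1948). Spectra of quantized signals. *Bell System Technical Journal* 27, 446–472.

Chatterjee, S. (2021). A new coefficient of correlation. *Journal of the American Statistical Association* 116, 2009–2022.

Chen, Y.-C., Mueller-Frank, M. and Pai, M. M. (2021). The wisdom of the crowd and higher-order beliefs. arXiv:2102.02666.

Dawid, A. P., DeGroot, M. H. and Mortera, J. (1995). Coherent combination of experts' opinions. *Test* 4, 263–313.

Dette, H., Siburg, K. F. and Stoimenov, P. A. (2013). A copula-based non-parametric measure of regression dependence. *Scandinavian Journal of Statistics* 40, 21–41.

Dubins, L. E. and Pitman, J. (1980). A maximal inequality for skew fields. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 52, 219–227.

Gneiting, T., Balabdaoui, F. and Raftery, A. E. (2007). Probabilistic forecasts, calibration and sharpness. *Journal of the Royal Statistical Society B* 69, 243–268.

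Gneiting, T. and Ranjan, R. (2011). Comparing density forecasts using threshold- and quantile-weighted scoring rules. *Journal of Business and Economic Statistics* 29, 411–422.

Gneiting, T. and Ranjan, R. (2013). Combining predictive distributions. *Electronic Journal of Statistics* 7, 1747–1782.

Gneiting, T. and Resin, J. (2023). Regression diagnostics meets forecast evaluation: conditional calibration, reliability diagrams, and coefficient of determination. *Electronic Journal of Statistics* 17, 3226–3286.

Kim, O., Lim, S. C. and Shaw, K. W. (2001). The inefficiency of the mean analyst forecast as a summary forecast of earnings. *Journal of Accounting Research* 39, 329–335.

Palley, A. B. and Soll, J. B. (2019). Extracting the wisdom of crowds when information is shared. *Management Science* 65, 2291–2309.

Prelec, D., Seung, H. S. and McCoy, J. (2017). A solution to the single-question crowd wisdom problem. *Nature* 541, 532–535.

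Ranjan, R. and Gneiting, T. (2010). Combining probability forecasts. *Journal of the Royal Statistical Society B* 72, 71–91.

Ruiz, J. M. (1993). *The Basic Theory of Power Series*. Vieweg.

Satopää, V. A. (2017). Combining information from multiple forecasters: inefficiency of central tendency. arXiv:1706.06006.

Stone, M. (1961). The opinion pool. *Annals of Mathematical Statistics* 32, 1339–1342.

Wu, C. and Griffin, J. E. (2026). Time-varying recalibration of forecast distributions. arXiv:2611.19452.
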